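# A sharp threshold at one half for conditional means with many incomplete auxiliary variables under additive logistic missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators that marginalize over incomplete auxiliary variables rely on individuals whose auxiliaries are all observed. With $d$ variables, such individuals can be exponentially rare. We ask when this cost can be avoided without modeling the joint distribution of the variables.

Suppose the log odds that a variable is missing is additive in the values of the other variables, plus a function of the other missingness indicators. Let $q$ bound all conditional probabilities of missingness. We construct statistics that are unbiased for the numerator and denominator of $E[Y\mid X=x]$, for $Y\in[0,1]$ and discrete $X$. When $q\le 1/2$ they are bounded by one, for every $d$ and every missingness graph.

The mechanism and its graph may be unknown if the variables are categorical, neighborhoods are bounded, and local positivity holds. Fixed accuracy then takes $O(\log d)$ individuals for $q<1/2$ and $O(d^2\log d)$ for $q=1/2$. For every $q>1/2$, there is such a class in which order $\exp(d^c)$ individuals are necessary, for some $c>0$, even when the mechanism is known.

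The same threshold appears when binary auxiliaries are missing independently and completely at random, and the nuisance functions are rule ensembles of bounded total weight. Up to 50% missingness leaves the minimax rate unchanged when $n^\gamma\le d\le n$ for a fixed $\gamma>0$.

## 1. Introduction

Auxiliary variables are included in a missing-data analysis to explain why the analysis variables are missing. The more of them one includes, the more plausible that explanation tends to be. However, auxiliaries are often incomplete, and their missingness may in turn depend on other incomplete variables. The data are then typically missing not at random (MNAR).

For this problem, Mathur et al. [1] introduced Marginalization over Incomplete Auxiliaries (MIA). It identifies a conditional mean under many MNAR mechanisms, using only individuals whose predictors and auxiliaries are all observed. The cost of that restriction is visible in their simulations. On moving from one auxiliary to ten, they lowered the missingness probability of each incomplete auxiliary from 0.5 to 0.1 so that enough usable records remained. With 100 auxiliaries, each independently 20% missing, about one record in five billion is usable.

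Identification theory does not say whether this cost is necessary. Under positivity, the absence of self-censoring identifies the entire distribution [2–5]. The resulting inverse-probability weights, however, divide by the probability of a complete case. Recent work gives constructive identification algorithms [6, 7], including a treatment of unsupported missingness patterns [6]. Our question is quantitative: how many individuals are needed as the number of incomplete auxiliaries grows?

The sharpest answer we know of comes from *population recovery* [8–10], where coordinates are erased independently of the data at a known rate $q$. Polyanskiy, Suresh and Wu [10] showed that cell probabilities can be estimated at the parametric rate for $q\le1/2$, and at a slower polynomial rate otherwise. Both rates are free of the dimension.

We make two contributions.

1. We settle the corresponding question for additive logistic MNAR mechanisms, allowing cyclic dependence and dependent indicators. The parametric rate survives up to $q=1/2$ (Theorem 1), and a sparse mechanism need not be known (Theorem 2). Above $1/2$, in contrast to population recovery, no dimension-free rate exists and the required sample size is superpolynomial in $d$ (Theorem 3).
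2. In a nonparametric model satisfying the conditions for MIA, we show that auxiliaries observed at least half of the time give the same minimax rate as complete auxiliaries (Theorem 4).

Section 2 gives notation and assumptions, and Section 3 reviews complete-case functionals. Section 4 states the results, Section 5 describes the estimator, and Section 6 concludes. Proofs are in the Supplement.

## 2. Preliminaries

### 2.1 Notation

Let $L=(L_1,\dots,L_d)$ list the outcome $Y\in[0,1]$, the discrete predictors $X$, and the auxiliaries $W$. The known set $I\subseteq[d]$ indexes the incomplete variables. Let $R_j$ indicate that $L_j$ is observed, and let $M:=\{j:R_j=0\}$. We observe $n$ independent copies of $(M,L_{[d]\setminus M})$.

A *product function* is $h(l)=\prod_i h_i(l_i)$ with $0\le h_i\le1$. We study $\theta:=E[h(L)]$. This covers $\mu:=E[Y\mid X=x]$, because $\mu=\theta_1/\theta_0$ for the product functions $Y1\{X=x\}$ and $1\{X=x\}$.

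Estimated ratios are always clipped to a subinterval of $[0,1]$ known to contain the truth. They take any value in that interval if the denominator is not positive. Treating separately the cases in which $|\hat\theta_0-\theta_0|$ does and does not exceed $\theta_0/2$ gives

$$|\hat\mu-\mu|\le \frac{2\,(|\hat\theta_1-\theta_1|+|\hat\theta_0-\theta_0|)}{\theta_0}. \tag{1}$$

Thus every upper bound for $\theta$ below applies to $\mu$, after multiplication by $4/P(X=x)$.

### 2.2 Assumptions on the data-generating model

The mechanism $p(m\mid l)$ is defined on the whole product of the variables' state spaces.

**Assumption 1 (Additive logistic missingness).** For every $j\in I$,

$$\operatorname{logit}P(R_j=0\mid L,R_{-j})=\alpha_j(R_{-j})+\sum_{i\ne j}f_{ji}(L_i),$$

where each $f_{ji}$ is bounded above.

Normalize so that $\sup f_{ji}=0$, and put $\phi_{ji}:=e^{f_{ji}}$ and $\phi_j(l):=\prod_{i\ne j}\phi_{ji}(l_i)$. Write $\lambda_j(m)$ for $e^{\alpha_j}$ when the other missing variables form the set $m$. Changing one indicator at a time shows that

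$$p(m\mid l)\propto c(m)\prod_{j\in m}\phi_j(l),\qquad c(\emptyset)=1,\qquad \frac{c(m\cup\{j\})}{c(m)}=\lambda_j(m). \tag{2}$$

For $j\notin I$, set $\lambda_j:=0$ and $\phi_{ji}:=1$. Set $c(m):=0$ unless $m\subseteq I$.

The mechanism has *ceiling* $q$ if every conditional probability in Assumption 1 is at most $q$. Equivalently,

$$\lambda_j(m)\le\Lambda:=\frac{q}{1-q}\quad\text{for all } j \text{ and } m.$$

Two further assumptions are used to learn an unknown mechanism.

**Assumption 2 (Bounded neighborhoods).** Each variable has at most $K$ levels. For each $j\in I$, the conditional probability in Assumption 1 depends only on the values and indicators of an unknown set $N_j\not\ni j$ of at most $\Delta$ variables.

**Assumption 3 (Local positivity).** These conditional probabilities are at least $a>0$. Also, $P(L_N=l_N)\ge a$ whenever $|N|\le2\Delta$.

Let $\mathcal P_d(q;\Delta,K,a)$ be the class of distributions that satisfy Assumptions 1–3 with ceiling $q$. No independence or parametric restriction is placed on the distribution of $L$. In this class, the probability of a complete case is at most $(1-a)^{|I|}$.

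## 3. Complete-case functionals with many auxiliaries

The MIA functional [1] is

$$\mu_{\rm MIA}=E\big[\,E[Y\mid X,W,M=\emptyset]\;\big|\;X,\ X\text{ and }W\text{ observed}\,\big].$$

The complete-case weighting functional for $\theta$ is the mean of $1\{M=\emptyset\}h(L)/p(\emptyset\mid L)$. In $\mathcal P_d$, with all variables incomplete, estimators of either functional need exponentially many individuals before they encounter one complete case.

Signed weights avoid this problem when missingness is independent of the data [8, 10]. Suppose the variables are independently missing with odds $\lambda$, and $h$ is a conjunction of conditions on individual variables. Let $s$ count the *observed* variables that violate their conditions. Then $(-\lambda)^s$ is unbiased for $h(L)$, because each violating variable contributes an independent factor of mean zero. This statistic is bounded by one when $\lambda\le1$.

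Under MNAR, the odds in this statistic depend on values that may be missing. They need corrections, which need further corrections, and the dependence may lead back to variables already used. The next section resolves this recursion in closed form.

## 4. Main results

### 4.1 A bounded identifying statistic

**Definition 1 (Acyclic cancellation statistic).** Fix a product function $h$. Add a source vertex $0$ to $[d]$, and set $\phi_{0i}:=h_i$. Take independent uniform variables $U_{ji}$, independent of the data. For $j\in\{0\}\cup[d]$ and $i\in[d]\setminus\{j\}$, draw the arrow $j\to i$ if $U_{ji}>\phi_{ji}(L_i)$.

Let $S$ be the set of observed variables that can be reached from $0$ through observed variables. Define

$$T:=(-1)^{|S|}\,\frac{c(M\cup S)}{c(M)}\;1\{\text{the arrows within }S\text{ form no directed cycle}\}. \tag{3}$$

Only arrows into observed variables are used, so $T$ can be computed from the observed record and the mechanism.

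**Theorem 1.** Under Assumption 1, $E[T\mid L]=h(L)$. If the mechanism has ceiling $q$, then $|T|\le\Lambda^{|S|}$. Consequently, when the mechanism is known and $q\le1/2$, the sample mean of $T$ is unbiased for $\theta$ and has variance at most $1/n$.

Theorem 1 allows continuous variables, dense graphs, and arbitrarily strong effects on missingness, subject to the ceiling.

For example, suppose a single auxiliary $W$ is missing with odds $\lambda_W$. Suppose $Y$ is missing, conditionally independently, with odds $\lambda_Y\phi(W)$. Take $h=Y$ and average (3) over the uniform variables. The result is $1$ if $Y$ is missing, and otherwise

$$Y-(1-Y)\,\lambda_Y\Big[1-R_W(1+\lambda_W)\{1-\phi(W)\}\Big].$$

The bracket is an unbiased substitute for $\phi(W)$.

### 4.2 The threshold at one half

**Theorem 2.** Let $q\le1/2$. The estimator $\hat\theta$ of Section 5 uses neither the mechanism nor its graph, runs in time $n\,d^{O(\Delta^2)}$ for fixed $K$, and satisfies

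$$\sup_{\mathcal P_d(q;\Delta,K,a)}E|\hat\theta-\theta|\le C\min\Big\{\frac1{1-2q},\,d\Big\}\sqrt{\frac{\log(2d)}{n}},$$

where $C$ depends only on $(\Delta,K,a)$.

Below the threshold, small violations of Assumption 1 do not accumulate across variables. The violations may include self-censoring of every incomplete variable.

**Corollary 1.** Start from a distribution in $\mathcal P_d(q;\Delta,K,a)$. Replace its mechanism by any other whose conditional log odds of missingness differ by at most $\zeta$, where $\Lambda e^\zeta<1$. Then the same estimator satisfies

$$E|\hat\theta-\theta|\le \frac{C}{1-\Lambda e^\zeta}\Big(\sqrt{\frac{\log(2d)}{n}}+\zeta\Big).$$

The next result shows that no method can extend Theorem 2 beyond one half.

**Theorem 3.** For every $q\in(1/2,1)$, there are $\Delta$, $a>0$ and $c>0$ with the following property. For all large $d$, the class $\mathcal P_d(q;\Delta,2,a)$ contains two distributions such that:

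1. they have the same mechanism, with indicators that are independent given $L$;
2. their values of $E[Y]$ differ by at least $c$; and
3. their observed-data distributions are within $\exp(-d^c)$ in total variation.

Hence, if $n\le\frac12\exp(d^c)$, every estimator of $E[Y]$ has expected absolute error at least $c/4$ under one of them, even if it is given the mechanism.

Throughout Theorem 3, $E[Y]$ is identified, by Theorem 1. The sample sizes for a fixed small error are as follows.

| Ceiling | Number of individuals |
|---|---|
| $q<1/2$ | $O(\log d)$ suffice, for every fixed $(\Delta,K,a)$ |
| $q=1/2$ | $O(d^2\log d)$ suffice, for every fixed $(\Delta,K,a)$ |
| $q>1/2$ | order $\exp(d^c)$ are necessary, for some fixed $(\Delta,K,a)$ |

### 4.3 The cost of incomplete auxiliaries when MIA is correct

We now replace Assumptions 1–3 with a different model. The outcome and its missingness may depend on all auxiliaries, through interactions of every order. We work within a stratum of a complete predictor $X$ and suppress it from the notation. Here $d$ counts only the auxiliaries.

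Let $W\in\{0,1\}^d$ have any distribution. A *rule* is a conjunction of conditions $W_j=0$ or $W_j=1$, of any length, including zero. Let $\|f\|_\square$ be the smallest value of $\sum_h|b_h|$ over representations $f=\sum_h b_hh$ by rules on the support of $W$. For a tree ensemble, it is at most the total absolute leaf weight. It is closely related to the variation norm of the highly adaptive lasso [11].

Consider all distributions for which:

- $Y$ is independent of $R_Y$ given $W$;
- the auxiliaries are missing independently of one another and of $(W,Y,R_Y)$, with unknown probabilities $q_j\le q$; and
- $g(w):=E[Y\mid W=w]$ and $\omega(w):=1/P(R_Y=1\mid W=w)$ satisfy $\|g\|_\square\le B$ and $\|\omega\|_\square\le B$, where $B\ge3$.

These distributions satisfy the sufficient conditions for MIA in [1]. Let $\mathcal R(n,d,q)$ be the minimax expected absolute error for $E[Y]$ over this class.

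**Theorem 4.**

1. If $q\le1/2$, then $\mathcal R(n,d,q)\le CB^2\sqrt{d/n}$ for a universal $C$.
2. For every $\gamma>0$ there is $c>0$ such that, for large $n$ and $n^\gamma\le d\le n$, we have $\mathcal R(n,d,0)\ge c\sqrt{d/n}$.
3. If $1/2<q<1$, $n$ is large and $d\ge\log^2n$, then $\mathcal R(n,d,q)\ge c\,n^{-1/(4q)}$ for a universal $c>0$.

Parts 1 and 2 show that, in the stated range, the minimax rate is $\sqrt{d/n}$ for every $q\in[0,1/2]$. At $q=1/2$, the records used by MIA may make up only a fraction $2^{-d}$ of the sample. Part 3 shows that the equivalence with complete auxiliaries fails for every $q>1/2$: take $d=n^\gamma$ with $\gamma<1-1/(2q)$.

### 4.4 Practical considerations

The ceiling in Theorems 1–3 concerns conditional probabilities. Marginal missingness rates below 50% do not imply it.

Assumption 1 permits $Y$ to affect the missingness of the auxiliaries, and permits the auxiliaries to affect the missingness of $X$ and of one another. These effects can invalidate MIA. Conversely, MIA is correct for some mechanisms outside Assumption 1, so we do not claim domination in the sense of [1].

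## 5. Estimation

The estimator in Theorem 2 uses one selection rule three times. Given estimates $\hat\Psi(N)$ indexed by sets of size at most $2b$, the *$b$-stable choice* is $\hat\Psi(\hat N)$, where

$$\hat N\in\arg\min_{|N|\le b}\ \max_{|N'|\le b}\|\hat\Psi(N\cup N')-\hat\Psi(N)\|_\infty .$$

Write $P_n$ and $E_n$ for empirical probabilities and means.

**Step 1: Effects of values.** For $j\in I$ and $N\not\ni j$, form the function

$$\hat\Psi(N)(l)=\frac{P_n(L_N=l_N,\ R_N=1,\ R_j=0)}{P_n(L_N=l_N,\ R_N=1,\ R_j=1)},$$

clipped to $[a,1]$. Let $\hat u_j$ be the $\Delta$-stable choice, with selected set $\hat N_j$. For a fixed reference value $l^0$, set

$$\hat\phi_{ji}(v):=\frac{\hat u_j(v,l^0_{-i})}{\max_{v'}\hat u_j(v',l^0_{-i})},\qquad \hat\phi_j:=\prod_{i\neq j}\hat\phi_{ji}.$$

**Step 2: Small patterns.** For $J\subseteq I$ with $|J|\le2\Delta+1$, put $\bar N:=(N\cup\bigcup_{j\in J}\hat N_j)\setminus J$ and form

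$$\hat\Psi(N)=\frac{P_n(R_J=0,\ R_{\bar N}=1)}{E_n\big[1\{R_{J\cup\bar N}=1\}\prod_{j\in J}\hat\phi_j(L)\big]},$$

clipped to $[a^{|J|},1]$. Let $\hat c(J)$ be the $\Delta(2\Delta+1)$-stable choice.

**Step 3: Effects of indicators.** For $j\in I$ and $N\subseteq I\setminus\{j\}$, form

$$\hat\Psi(N)(m)=\frac{\hat c((m\cap N)\cup\{j\})}{\hat c(m\cap N)},$$

clipped to $[0,\Lambda]$. Let $\hat\lambda_j$ be the $\Delta$-stable choice.

**Step 4: Averaging.** For each individual, draw the arrows of Definition 1 using $\hat\phi$, with $\hat\phi_{0i}=h_i$ and with $\hat\phi_{ji}=1$ for complete $j$. Starting from the source, repeatedly visit the lowest-numbered observed variable that has been reached but not yet visited. Call the visited variables $j_1,\dots,j_s$. Set $\hat T:=0$ if they include a complete variable or a directed cycle. Otherwise set

$$\hat T:=(-1)^s\prod_{t=1}^s\hat\lambda_{j_t}(M\cup\{j_1,\dots,j_{t-1}\}).$$

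Finally, $\hat\theta:=E_n\hat T$. No sample splitting is needed.

## 6. Discussion

### 6.1 Summary and implications

The scarcity of complete cases does not by itself determine whether many incomplete auxiliaries can be used. Complete cases can be exponentially rare on both sides of $q=1/2$. For sparse additive logistic mechanisms with local positivity, a sample logarithmic in $d$ suffices below that value. Above it, an identified mean can require a superpolynomial sample.

### 6.2 Connections to previous literature

Assumption 1 defines a submodel of the no self-censoring model [2–4], so identification itself is not new. The contributions are the bounded representation (3) and the resulting threshold.

When missingness is independent across variables and of the data, (3) reduces to the population recovery estimator of Section 3, whose threshold at $1/2$ is established in [10]. Theorem 4(1) builds directly on that estimator, and Theorem 4(3) is an analog of the lower bound in [10]. Other methods that avoid complete cases, such as [12, 13], concern linear regression, where low-order moments suffice.

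Several proof ideas have antecedents:

- The cancellation over acyclic graphs resembles one in network reliability [14].
- The alternation of error reduction and signal restoration in Theorem 3 is in the spirit of reliable computation [15].
- The selection rule in Section 5 is related to neighborhood testing for Markov random fields [16].
- Parts 1 and 2 of Theorem 4 use minimax balancing [17] and a mixture argument for bilinear functionals [18].

### 6.3 Limitations

Theorem 2 needs bounded neighborhoods, and its constant and running time grow rapidly with $\Delta$. We do not claim that its dependence on $d$ is optimal.

In Theorem 3, $\Delta$ depends on $q$. Thus $1/2$ is the exact threshold over all bounded neighborhood sizes, and a particular small $\Delta$ may tolerate a higher ceiling. The lower bound is also a worst case over the distribution of $L$.

The estimator in Theorem 4 solves an exponentially large linear program, and the exponent in its third part is not claimed to be sharp. We have not studied finite-sample performance.

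---

# Supplement: Proofs of theoretical results

For a signed measure, $\|\cdot\|$ denotes total absolute mass. The lower bounds use Le Cam's inequality: if two sampling distributions, or mixtures of them, have target values $\theta,\theta'$ and total variation distance $v$, then every estimator has expected absolute error at least $|\theta-\theta'|(1-v)/2$ under one of them. We also use $v\le\frac12\sqrt{\chi^2}$.

## S1. Theorem 1: A bounded identifying statistic

*Proof.* The bound on $|T|$ follows from (2) by adding the members of $S$ to $M$ one at a time.

For unbiasedness, fix $L=l$ and draw all arrows, including those into missing variables. Let $D\subseteq[d]$ be the set of sinks, meaning vertices with no outgoing arrow. The events $\{j\in D\}$ are independent and have probabilities $\phi_j(l)$. The normalizing constant in (2) is therefore

$$Z(l)=E_U\sum_{m\subseteq D}c(m).$$

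Let $S_m$ be the set $S$ under pattern $m$, and put

$$F(m):=(-1)^{|S_m|}\,c(m\cup S_m)\,1\{S_m\text{ is acyclic}\}.$$

This equals $c(m)T$ for $m\subseteq I$ and vanishes otherwise. It does not depend on arrows leaving $m$, so it is independent of the event $\{m\subseteq D\}$. Hence

$$Z(l)\,E[T\mid L=l]=\sum_mE_U[F(m)]\prod_{j\in m}\phi_j(l)=E_U\sum_{m\subseteq D}F(m). \tag{S1}$$

Now fix the arrows, and let $Q\subseteq[d]$ be the set reachable from $0$ in the whole graph. Deleting sinks destroys no cycle and no path to another vertex. Thus, for $m\subseteq D$, we have $S_m=Q\setminus m$ and

$$F(m)=(-1)^{|Q\setminus m|}\,c(m\cup Q)\,1\{Q\text{ is acyclic}\}.$$

There are three cases.

- If $Q$ is empty, then $F(m)=c(m)$.
- If $Q$ contains a cycle, every term is zero.
- If $Q$ is nonempty and acyclic, it contains a sink $j$ of the whole graph, because no arrow leaves $Q$. Adding $j$ to $m$, or removing it, preserves $m\cup Q$ and reverses the sign. The terms cancel in pairs.

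So the sum inside (S1) equals $1\{Q=\emptyset\}\sum_{m\subseteq D}c(m)$. The event $\{Q=\emptyset\}$ depends only on arrows from the source. It is independent of $D$ and has probability $h(l)$. Therefore (S1) equals $h(l)Z(l)$. ∎

## S2. Theorem 2 and Corollary 1: Unknown mechanisms

Throughout this section, $\Lambda\le1$, and $C$ depends only on $(\Delta,K,a)$.

**Lemma S1 (Perturbation of the statistic).** Suppose $\hat\lambda_j\in[0,\Lambda]$, $\hat\phi_{ji}\in[0,1]$, and, for every $j\in I$,

$$\|\hat\lambda_j-\lambda_j\|_\infty\le\eta,\qquad\sum_i\|\hat\phi_{ji}-\phi_{ji}\|_\infty\le\eta. \tag{S2}$$

If $T$ and $\hat T$ use the same uniform variables, then for every fixed record,

$$E_U|\hat T-T|\le3\eta\sum_{t=0}^{d-1}\Lambda^t.$$

*Proof.* Explore both graphs in the order of Step 4, revealing a vertex's outgoing arrows when it is visited. The arrows from the source agree. At each visit, the uniform variables used are fresh, so the probability that the first discrepancy occurs at visit $t$ is at most $\eta$. In that event both explored sets have at least $t$ members, and $|\hat T-T|\le2\Lambda^t$.

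If there is no discrepancy, the two explorations have the same vertices and the same cycles. With $s$ visited vertices, telescoping the products gives $|\hat T-T|\le\eta s\Lambda^{s-1}\le\eta\sum_{t<s}\Lambda^t$. Add the two contributions. ∎

**Lemma S2 (Stable choice).** Suppose there is a set $N^*$ with $|N^*|\le b$ such that $\|\hat\Psi(N)-\psi\|_\infty\le\eta$ whenever $N\supseteq N^*$ and $|N|\le2b$. Then the $b$-stable choice is within $3\eta$ of $\psi$.

*Proof.* The selection criterion is at most $2\eta$ at $N^*$, and hence at $\hat N$. Thus $\hat\Psi(\hat N)$ is within $2\eta$ of $\hat\Psi(\hat N\cup N^*)$, which is within $\eta$ of $\psi$. ∎

Let $\delta$ be the largest error of an empirical probability among the events

$$\{M\cap N=m,\ L_{N\setminus m}=l\},\qquad |N|\le(2\Delta+1)(3\Delta+1).$$

There are at most $(2d)^C$ such events. Hoeffding's maximal inequality gives $E\delta\le C\sqrt{\log(2d)/n}$.

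**Lemma S3 (Learning the mechanism).** Steps 1–3 satisfy (S2) with $\eta=C\delta$.

*Proof.* Let $J\subseteq I$, and let $N$ be disjoint from $J$ and contain $(\bigcup_{j\in J}N_j)\setminus J$. If $m\subseteq I$ is disjoint from $J\cup N$, Assumption 2 gives $c(m\cup J)/c(m)=c(J)$. Summing (2) over such $m$ gives

$$P(L=l,R_J=0,R_N=1)=c(J)\prod_{j\in J}\phi_j(l)\;P(L=l,R_{J\cup N}=1). \tag{S3}$$

Since $q\le1/2$, any $k$ specified variables are jointly observed with probability at least $2^{-k}$ given $L$. Also, $\lambda_j$, $\phi_j$ and their product lie in $[a,1]$ for $j\in I$.

*Step 1.* If $N\supseteq N_j$, then by (S3) the population ratio is $u_j:=\lambda_j(\emptyset)\phi_j$. Its denominator is at least $a2^{-2\Delta-1}$. Inequality (1) and Lemma S2 give $\|\hat u_j-u_j\|_\infty\le C\delta$.

The formula defining $\hat\phi_{ji}$ returns $\phi_{ji}$ when applied to $u_j$. Hence $\|\hat\phi_{ji}-\phi_{ji}\|_\infty\le C\delta$. Both functions equal one unless $i\in N_j\cup\hat N_j$, which proves the second part of (S2).

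*Step 2.* Suppose $N\supseteq\bigcup_{j\in J}N_j$, a union of size at most $\Delta(2\Delta+1)$. The empirical numerator and denominator are within $C\delta$ of their population versions with $\phi$ in place of $\hat\phi$. This holds because each is a bounded linear combination of boundedly many of the probabilities defining $\delta$, and Step 1 controls the coefficients.

By (S3), the population ratio is $c(J)$. Its denominator is at least $a^{|J|}2^{-|J\cup\bar N|}$. Inequality (1) and Lemma S2 give $|\hat c(J)-c(J)|\le C\delta$.

*Step 3.* If $N\supseteq N_j\cap I$, the population ratio is $\lambda_j(m)$, and its denominator is at least $a^{2\Delta}$. Apply (1) and Lemma S2 once more. ∎

*Proof of Theorem 2.* We have

$$|\hat\theta-\theta|\le|E_nT-\theta|+E_n|\hat T-T|.$$

The first term has expectation at most $n^{-1/2}$, by Theorem 1. The uniform variables are independent of the data. Conditionally on the data, Lemmas S1 and S3 therefore bound the expectation of the second term by $C\delta\sum_{t<d}\Lambda^t$. Finally, $\sum_{t<d}\Lambda^t\le\min\{(1-2q)^{-1},d\}$. ∎

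*Proof of Corollary 1.* Write the new mechanism in the form (2), with the same $\phi_j$ and with a factor $\tilde c_l(m)$ that may depend on $l$. Its one-step ratios $\tilde\lambda_j(l,m)$ are within a factor $e^{\pm\zeta}$ of $\lambda_j(m)$. They are thus at most $\Lambda e^\zeta<1$, and within $\zeta$ of $\lambda_j(m)$.

The proof of Theorem 1 is carried out for fixed $l$. Hence the statistic $\tilde T$ built from $\tilde c_L$ is unbiased and bounded by one, although it is not observable.

Identity (S3) now holds up to a factor $e^{\pm\zeta|J|}$, and the bounds on the denominators are unchanged. Lemma S3 therefore holds with $C(\delta+\zeta)$ in place of $C\delta$. Lemma S1 concerns a fixed record, so it applies to $\hat T$ and $\tilde T$ with $\Lambda e^\zeta$ in place of $\Lambda$. Conclude as for Theorem 2. ∎

## S3. Theorem 3: The lower bound above one half

Here $\Lambda>1$. Fix $\xi\in(0,1)$ small enough that

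$$\kappa:=\Lambda(1-\xi)>1+\Lambda\xi.$$

Place binary variables on a rooted tree. Given their values, let the variables be missing independently, variable $j$ with odds $\Lambda\xi^{s_j}$. Here $s_j$ is the sum of the values of its children, and $s_j=0$ at a leaf. This mechanism satisfies Assumption 1 and has ceiling $q$.

A *gadget* is such a tree together with a signed measure $\psi$ on the values of its nonroot variables, with total mass $\psi(1)\ne0$. Let $\pi$ be the probability that the root is observed, as a function of these values. Let $\mathcal O$ be the linear map from measures on these values to the corresponding observed-data measures. Define

$$z:=|\psi(1)|,\qquad A:=\frac{\|\psi\|}{z},\qquad\tau:=\frac{\|\mathcal O(\pi\psi)\|}{z}.$$

We will keep $A$ bounded while making $\tau$ extremely small.

Let $\delta_0,\delta_1$ be point masses for the root's value, and put $\psi^\uparrow:=(\delta_1-\delta_0)\otimes\psi$. No missingness probability in the tree depends on the root's value. The observed image of $\psi^\uparrow$ therefore vanishes where the root is missing. It equals $\sigma_1-\sigma_0$, where $\sigma_v$ is $\mathcal O(\pi\psi)$ placed on the event that the root is observed with value $v$. Its norm is $2\tau z$.

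**Lemma S4 (Restoration).** By attaching $D$ copies of a gadget's tree to a new root, one can form a gadget with

$$A'\le\frac{1+\Lambda\xi+(1+\Lambda)D^{-1/2}}{\kappa}\,A+\frac{1+\Lambda}{\kappa},\qquad\tau'\le2\tau.$$

The measure $\pi'\psi'$ has total mass zero. If $\pi\psi$ also has total mass zero, then

$$\tau'\le\frac{\tau+AD^{-1/2}}{\kappa}. \tag{S4}$$

*Proof.* Let $\nu:=\delta_0\otimes|\psi|/\|\psi\|$, a probability measure on the old tree. For $v=0,1$, put

$$H_v:=\frac1D\sum_{i=1}^D(\delta_v\otimes\psi)_i\otimes\bigotimes_{k\ne i}\nu_k ,$$

where subscripts identify the copies. On the support of $H_v$, the children of the new root sum to $v$. Define

$$\psi':=\frac{H_1-H_0}{\pi'}=(1+\Lambda\xi)H_1-(1+\Lambda)H_0.$$

Both $H_v$ have total mass $\psi(1)$. Hence $z'=\kappa z$, and $\pi'\psi'$ has total mass zero.

We have $\|H_1\|\le\|\psi\|$. With respect to $\nu^{\otimes D}$, the density of $H_0$ is an average of $D$ independent variables with absolute value $\|\psi\|$ and mean $\psi(1)$. Therefore $\|H_0\|\le z+\|\psi\|D^{-1/2}$. This proves the bound on $A'$.

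Let $\bar\nu$ be the observed image of $\nu$. The copies have separate mechanisms, so

$$\mathcal O(\pi'\psi')=\frac1D\sum_i(\sigma_1-\sigma_0)_i\otimes\bigotimes_{k\ne i}\bar\nu_k.$$

Its norm is at most $2\tau z$, which gives $\tau'\le2\tau$ because $\kappa>1$.

For (S4), the terms containing $\sigma_1$ contribute at most $\tau z$. The measure $\sigma_0$ has total mass zero and satisfies $|\sigma_0|\le\|\psi\|\bar\nu$. The same averaging argument bounds the contribution of the terms containing $\sigma_0$ by $\|\psi\|D^{-1/2}$. Divide by $z'=\kappa z$. ∎

**Lemma S5 (Squaring).** By attaching two copies of a gadget's tree to a new root, one can form a gadget with $A'\le C_1A^2$ and $\tau'\le C_1\tau^2$, where

$$C_1:=\frac{4(1+\Lambda)}{\Lambda(1-\xi)^2}.$$

*Proof.* Take $\psi':=(\psi^\uparrow\otimes\psi^\uparrow)/\pi'$. If the two children have values $v_1,v_2$, then $1/\pi'=1+\Lambda\xi^{v_1+v_2}$. Consequently,

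$$z'=\Lambda(1-\xi)^2z^2,\qquad\|\psi'\|\le4(1+\Lambda)\|\psi\|^2,\qquad\|\mathcal O(\pi'\psi')\|=(2\tau z)^2.$$

Divide the last two expressions by the first. ∎

*Proof of Theorem 3.*

**Step 1: One round.** Choose $D_0\ge2$ so that the coefficient $\beta$ of $A$ in Lemma S4, at $D=D_0$, is less than one. Put

$$A_*:=\frac{2(1+\Lambda)}{\kappa(1-\beta)}>1.$$

Restoration with any $D\ge D_0$ satisfies $A'-A_*/2\le\beta(A-A_*/2)$. It therefore preserves $A\le A_*$. Moreover, a fixed number $k$ of restorations brings any $A\le C_1A_*^2$ down to at most $A_*$.

A *round* consists of one squaring followed by $k$ restorations with $D=D_0$. It preserves $A\le A_*$ and gives $\tau'\le C_2\tau^2$, where $C_2:=2^kC_1>1$.

**Step 2: A starting gadget.** The one-vertex tree, with unit mass on the empty configuration, has $A=1$. Restore it repeatedly with a fixed $D\ge D_0$. From the second restoration onward, (S4) applies, so

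$$\limsup\tau\le\frac{A_*}{(\kappa-1)\sqrt D}.$$

For sufficiently large $D$, finitely many restorations yield a gadget with $A\le A_*$ and $C_2\tau\le1/2$.

**Step 3: Iteration.** After $r$ further rounds, $C_2\tau\le2^{-2^r}$. The tree has at most $C_3^{r+1}$ vertices, for a constant $C_3$, and each vertex has at most $\Delta:=D$ children. Choose the largest $r$ with $C_3^{r+1}\le d$. For some $c>0$ and all large $d$, this gives $\tau\le\exp(-d^c)$.

**Step 4: Two distributions.** Let $Y$ be the root, and draw the remaining variables $W$ from $|\psi|/\|\psi\|$. Set $Y=1\{\psi(W)>0\}$ under one distribution and $Y=1\{\psi(W)<0\}$ under the other. Their difference is $\psi^\uparrow/\|\psi\|$. Their means therefore differ by $1/A\ge1/A_*$. Their observed distributions are at total variation distance $\tau/A\le\tau$.

Add independent fair bits, missing completely at random with probability $q$, until there are $d$ variables. Then mix each distribution of $L$ equally with the uniform distribution, keeping the mechanism. This halves both differences. Assumption 3 now holds with

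$$a:=\min\Big\{2^{-2\Delta-1},\ \frac{\Lambda\xi^\Delta}{1+\Lambda\xi^\Delta}\Big\}.$$

Decrease $c$ so that $c\le1/(2A_*)$. The total variation distance between the samples is at most $n\exp(-d^c)$, and Le Cam's inequality completes the proof. ∎

## S4. Theorem 4: Minimax rates when MIA is correct

*Proof of part 1.* The claim is trivial for $n=1$. Otherwise, use half of the sample to estimate $\lambda_j=q_j/(1-q_j)$ by $\hat\lambda_j\in[0,1]$. The largest error $\eta$ satisfies $E\eta\le C\sqrt{\log(2d)/n}$.

For a rule $h$, let $\hat T_h$ be the product of $-\hat\lambda_j$ over its observed violators. Condition on the first half of the sample and on a new individual's $(W,Y,R_Y)$. The mean of $\hat T_h$ is then the product of $(1-q_j)(\lambda_j-\hat\lambda_j)$ over all violators. It is therefore within $\eta$ of $h(W)$.

For $Z\in\{1,R_Y,R_YY\}$, let $\hat P_Z(h)$ be the mean of $Z\hat T_h$ in the second half. Set $\hat P_Z(0):=0$. There are $3^d$ rules and $|Z\hat T_h|\le1$. Hoeffding's maximal inequality gives

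$$\delta:=\max_{Z,h}\big|\hat P_Z(h)-E[Zh(W)]\big|,\qquad E\delta\le C\sqrt{d/n}.$$

The product of two rules is a rule or zero. Choose coefficients with $\sum_h|\hat b_h|\le B$ to minimize

$$\max_{h'}\Big|\hat P_{R_YY}(h')-\sum_h\hat b_h\hat P_{R_Y}(hh')\Big|.$$

Since $E[R_YYh']=E[R_Ygh']$, the coefficients of $g$ attain a value at most $(1+B)\delta$. Thus $\hat g:=\sum_h\hat b_hh$ satisfies

$$|E[R_Y(g-\hat g)h']|\le2(1+B)\delta\quad\text{for every rule }h',$$

where the expectation is over a new individual. Expanding $\omega$ in rules gives

$$|E[g-\hat g]|=|E[R_Y\,\omega\,(g-\hat g)]|\le2B(1+B)\delta.$$

The estimator $\sum_h\hat b_h\hat P_1(h)$ is within $B\delta$ of $E\hat g$. Its error for $E[Y]=Eg$ is therefore at most $5B^2\delta$. ∎

*Proof of part 2.* Let $k:=2+\lceil2/\gamma\rceil$. Choose a power of two $m$ with $2km\le d<4km$, and let $s:=\lceil\sqrt{n/m}\rceil$. For large $n$, we have $m^{k-2}\ge n\ge s$.

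Let $W$ consist of the level indicators of $2k$ variables $V_t\in[m]$, padded with zeros. Let $\nu$ be the distribution under which the $V_t$ are independent and uniform. On its support, any $\pm1$ function of one $V_t$ is a difference of two rules.

Identify $[m]$ with a binary cube, and fix $s$ distinct nonconstant Walsh characters $\chi_r$ of $(V_{k+1},\dots,V_{2k})$. With independent random signs $\sigma_{rt}(v)$ and $\varepsilon:=4^{-k-1}$, put

$$f:=\frac\varepsilon s\sum_{r=1}^s\chi_r\prod_{t=1}^k\sigma_{rt}(V_t).$$

Then $\|f\|_\square\le1/4$, $E_\nu f=0$, and $E_\nu f^2=\varepsilon^2/s$. Define a distribution by

$$P(W=w,R_Y=1)=\frac{\nu(w)}2,\qquad P(W=w,R_Y=0)=\frac{\nu(w)\{1+f(w)\}}2,$$

with binary $Y$ and $g=(1+f)/2$. Here $\omega=2+f$, so the distribution is in the class, and

$$E[Y]=\frac12+\frac{\varepsilon^2}{4s}.$$

Compare the mixture over the signs with the distribution having $f=0$. For one individual, the likelihood ratio is $1-f(W)$ when $Y=0$ is observed, and $1+f(W)$ otherwise. Two such ratios have inner product $1+E_\nu ff'$ under $f=0$. Let $G_1,\dots,G_k$ be independent averages of $m$ random signs. Since $n/s^2\le m$, the $n$-sample divergence satisfies

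$$1+\chi^2\le E_{f,f'}\exp(nE_\nu ff')\le\big[E\cosh(\varepsilon^2mG_1\cdots G_k)\big]^s.$$

The sub-Gaussian bound for averages of signs gives

$$E\cosh(\varepsilon^2mG_1G_2)\le E e^{\varepsilon^4mG_1^2/2}\le(1-\varepsilon^4)^{-1/2}\le1+\varepsilon^4.$$

Also, $\cosh(xy)-1\le y^2(\cosh x-1)$ for $|y|\le1$. Taking $y=G_3\cdots G_k$ yields

$$1+\chi^2\le(1+\varepsilon^4m^{2-k})^s\le e^{\varepsilon^4}.$$

Le Cam's inequality gives a risk of at least $\varepsilon^2/(16s)\ge c\sqrt{d/n}$. ∎

*Proof of part 3.* Take all $q_j=q$, and put $s:=(\log n)/(4q)$ and $x:=s/d$. Then $4s^2\le d$. For large $n$, we also have $s\ge1$ and $x\le1/2$.

Let $\nu_0$ be the product Bernoulli$(x)$ distribution. Let $\sigma(w):=(-1)^{\sum_jw_j}$, which has mean $\bar\sigma=(1-2x)^d$. Define

$$\nu_1:=\Big(1+\frac{\sigma-\bar\sigma}{4}\Big)\nu_0.$$

The masses $u_i:=\nu_i(\{0\})$ satisfy

$$u_1-u_0=\tfrac14(1-\bar\sigma)(1-x)^d\ge c\,e^{-s}.$$

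Under $\nu_0$, the conditional mean of $\sigma$ given the observed auxiliaries has absolute value $(1-2x)^{|M|}$. The $\chi^2$ divergence between the observed versions of $\nu_1$ and $\nu_0$ is thus at most

$$\tfrac1{16}E(1-2x)^{2|M|}=\tfrac1{16}\{1-4qx(1-x)\}^d\le\frac{e}{16n}. \tag{S5}$$

For $i=0,1$, specify the distribution of $(W,R_Y,R_YY)$ as an equal mixture of two components. In the first, $W\sim\nu_i$, and $R_Y$ and the observed outcome are independent fair coins. In the second, $W=0$, $R_Y=1$ and $Y=1$. Complete the distribution by requiring $Y$ to be independent of $R_Y$ given $W$.

Away from $W=0$, we have $g=1/2$ and $\omega=2$. At $W=0$,

$$g=\frac{u_i+4}{2u_i+4},\qquad\omega=\frac{2+2u_i}{2+u_i}.$$

Since $1\{W=0\}$ is a rule, both norms are at most $3$. Direct calculation gives

$$E[Y]=1-\frac1{2(u_i+2)}.$$

The two means therefore differ by at least $(u_1-u_0)/18$.

Each observed distribution is obtained from the observed version of $\nu_i$ by the same randomization. By (S5), the $n$-sample $\chi^2$ divergence is at most $e^{e/16}-1<1$. Le Cam's inequality gives a risk of at least a constant times $e^{-s}=n^{-1/(4q)}$. ∎
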